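# Sketching Is an Implicit Barrier Method: Bounded Iterates and Exponentially Faster Escape from Swamps in CPD-ALS

Claude

*Autonomous unpublished manuscript*

## 1. Overview

Alternating least squares (ALS) for the canonical polyadic decomposition (CPD) stalls in *swamps*, where some rank-one terms are very large and nearly cancel (Mitchell & Burdick, 1994; Paatero, 2000). Aggour et al. (2020) prove that sketched ALS reaches an approximate critical point if each sketch imitates the exact step and the iterates stay bounded. On ill-conditioned tensors they observe more: a sketching rate that starts small and then grows does much better than exact ALS.

This paper proves that on large noisy tensors the sketching error is itself useful. It acts as a logarithmic barrier against degenerate decompositions, and it can reduce the *number* of sweeps exponentially.

Section 2 replaces the requirement that the sketching error be small by the requirement that it be isotropic. It verifies this for Gaussian sketches and for uniform fiber sampling. Section 3 shows that sketched ALS then descends on the signal error plus a log-volume barrier, whose weight is inversely proportional to the sketch size.

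Section 4 deduces that the rank-one terms stay bounded, in every rank and without regularization.

Section 5 shows that sketched ALS leaves a two-factor swamp with terms of size $w$ in $O(\log w)$ sweeps, in every rank. For rank at most three the result covers every kind of swamp. Exact ALS, proximal ALS, and every scheme with the sufficient decrease property of Aggour et al. can need $\Omega(w^2)$ sweeps.

Section 6 gives instances on which a schedule with two sketching rates finds the global optimum in exponentially fewer sweeps than exact ALS and than Gaussian sketching at any fixed size.

Existing guarantees for sketched ALS bound what is lost relative to the exact step (Aggour et al., 2020; Larsen & Kolda, 2022; Fakih et al., 2026). Benefits of randomization for conditioning and robustness were reported by Reynolds et al. (2016) and Battaglino et al. (2018). Proximal terms shorten swamps in experiments (Li et al., 2013), and Mohlenkamp et al. (2020) quantify the slowness of block descent in narrow valleys. We know of no earlier proof that sketching shortens swamps.

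With no signal, our idealized iteration is the tensor scaling algorithm of Bürgisser et al. (2018), and our potential extends their capacity argument. It also resembles the free energy of variational Bayesian factorization (Nakajima & Sugiyama, 2011).

The upper bounds concern tensors whose Frobenius norm is dominated by diffuse noise, and their constants are not optimized. The lower bounds do not cover restarts, extrapolation, or explicit penalties on the factors.

## 2. Structural Conditions for Aggressively Sketched CPD-ALS

Unmarked norms are Frobenius norms. The data are $X=G+N\in\mathbb R^{n\times n\times n}$, with signal $\|G\|\le1$, and the objective is $F(T)=\|X-T\|^2$. Let $\Pi_i$ be the orthogonal projector onto the column space of the unfolding $G_{(i)}$.

Let $\|N\|_{\rm inj}$ be the largest inner product of $N$ with a unit rank-one tensor. A tensor $V$ whose unfoldings have rank at most $k$ is a sum of $k^2$ orthogonal rank-one tensors, so
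$$|\langle N,V\rangle|\le k\|N\|_{\rm inj}\|V\|.\tag{1}$$

An *iterate* is a tensor $T=[\![U_1,U_2,U_3]\!]$ together with its factors $U_i\in\mathbb R^{n\times R}$, which have full column rank. Write $w(T)$ for the largest norm of its rank-one terms. Write $s(T)$ for the least of the $R$-th singular values of its three unfoldings. A *sweep* consists of one step in each mode, and $T_t$ is the iterate after $t$ sweeps. We scale the start so that $\|T_0\|\le2$.

Within a step in mode $i$ we identify tensors with their mode-$i$ unfoldings. Then $T=U_iM$, where $M$ is the transposed Khatri–Rao product of the other factors. Put
$$H=MM^T,\qquad Q=M^TH^{-1/2},\qquad Y=U_iH^{1/2},$$
so that $T=YQ^T$ and $Q^TQ=I$. Minimizing $\|(X-UM)S\|^2+\lambda\|U-U_i\|^2$ for a sketch $S\in\mathbb R^{n^2\times\ell}$ gives $T^+=Y^+Q^T$, where
$$Y^+=(XSS^TQ+Y\Lambda)(\Omega+\Lambda)^{-1},\qquad \Omega=Q^TSS^TQ,\quad \Lambda=\lambda H^{-1}.\tag{2}$$

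Fix $0<\sigma\le 1/(2\sqrt R)$ and $0<\eta\le\sigma/100$. Let $\mathcal O_i=\{O\in\mathbb R^{n\times R}:O^TO=I,\ \Pi_iO=0\}$.

**Assumption 1** (Isotropic error). *At each step, in mode $i$, there is an $O\in\mathcal O_i$ with*
$$\|Y^+-GQ-\sigma O\|\le\eta .$$

Under this assumption $\|T^+\|\le2$, and the singular values of $Y^+$ and $(I-\Pi_i)Y^+$ are at least $0.99\sigma$. In particular the factors keep full rank. Unlike the matrix multiplication condition of Aggour et al., the assumption allows a sketching error as large as the exact step.

Our main example is the *spiked model*. Here the entries of $G$ are $O(n^{-3/2})$, and $N$ has independent $\mathcal N(0,n^{\alpha-3})$ entries for a fixed $\alpha\in(0,3/2)$. The upper limit corresponds to the conjectured computational threshold of tensor PCA (Montanari & Richard, 2014). Put $h=1+n^{\alpha-1}$.

**Lemma 1.** *Fix $R,\sigma,\eta$ and a bound on the ranks of the unfoldings of $G$; constants may depend on these and on the model. Use fresh sketches of size $\ell=\lceil\|X\|^2/\sigma^2\rceil$, and any $\lambda\ge0$ with $\|\Lambda\|_2\le\eta/10$.*

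*(a) Suppose $\|N\|_{\rm inj}\le\eta/(10R)$ and $S$ has independent $\mathcal N(0,1/\ell)$ entries. Then Assumption 1 holds for $k$ steps with probability at least $1-Cke^{-c\kappa}$, where $\kappa=\|X\|^2/\max(1,\max_i\|X_{(i)}\|_2^2)$.*

*(b) In the spiked model, the following hold with probability $1-o(1)$ over $N$. Part (a) applies with $\kappa\ge n^c$. Uniform sampling of $\ell$ fibers with replacement satisfies Assumption 1 for $k$ steps with probability at least $1-k\exp(-n^c)$, from any start whose factors have leverage scores $O(h\log n/n)$.*

In (b), a step reads a fraction $\Theta(n^{\alpha-2})$ of the tensor. No incoherence is assumed of the later iterates.

*Proof.* Write $XSS^TQ=XQ+Z$. It suffices to show that
$$\|\Omega-I\|,\quad\|\Pi_iZ\|,\quad\|Z^TZ-\sigma^2I\|\quad\text{are at most }\delta,\tag{3}$$
for a sufficiently small constant $\delta\le\eta/10$. Indeed, the polar factor $O$ of $(I-\Pi_i)Z$ then satisfies $\|Z-\sigma O\|\le\eta/10$, and $\|NQ\|\le\eta/10$ by (1). With $Y^\circ=GQ+\sigma O$, equation (2) gives
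$$Y^+-Y^\circ=\big[NQ+Z-\sigma O-Y^\circ(\Omega-I)+(Y-Y^\circ)\Lambda\big](\Omega+\Lambda)^{-1},$$
which has norm at most $\eta$.

(a) Let $E=X(I-QQ^T)$. Since $ES$ is independent of $Q^TS$, in distribution
$$Z=XQ(\Omega-I)+\ell^{-1/2}E\Gamma\Omega^{1/2},\tag{4}$$
where $\Gamma$ is a standard Gaussian matrix independent of $\Omega$. We have $\|XQ\|\le2$, and $\Omega$ concentrates at $I$ with failure probability $Ce^{-c\ell}$.

Next, $\|E\|^2/\ell=\sigma^2+O(1/\kappa)$ and $\|E\|_2^2/\ell\le\sigma^2/\kappa$. By the Hanson–Wright inequality, $\ell^{-1}\Gamma^TE^TE\Gamma$ concentrates at $\sigma^2I$ with failure probability $Ce^{-c\kappa}$. Finally, $\ell^{-1/2}\Pi_iE\Gamma$ has boundedly many Gaussian coordinates, each of variance at most $\sigma^2/\kappa$. This proves (3).

(b) Put $\rho=n^\alpha$. Standard Gaussian bounds give, with probability $1-o(1)$:

- every fiber of $X$ has squared norm $(1+o(1))\rho/n^2$;
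- every entry has square $O(\rho\log n/n^3)$;
- every unfolding has squared spectral norm $O(h)$;
- every slice has squared spectral norm $O(h/n)$;
- $\|N\|_{\rm inj}^2=O(\rho/n^2)$.

These imply the first claim.

Let $\beta=\min(\alpha,3-2\alpha)/4$ and $m=n^\beta h$, so that $m^2h/\rho=O(n^{-2\beta})$. We maintain by induction that all factors have leverage scores at most $m/n$. The columns of $Q$ lie in the tensor product of the column spaces of two factors. Hence $q_j=nQ^Te_j$ has norm at most $m$. With $x_j=nXe_j$, the matrices $\Omega$ and $XQ+Z$ are averages of $q_jq_j^T$ and $x_jq_j^T$ over $\ell$ uniform indices.

For unit vectors $u,y$, the centered summands of $Zu$ have norm $O(m/\sqrt\rho)=O(n^{-\beta})$, and
$$\operatorname{Var}(y^TZu)\le m^2\|X\|_2^2/\ell=O(n^{-2\beta}),\qquad \mathbb E\|Zu\|^2=\sigma^2+o(1).$$
Bernstein's inequality gives the first two bounds in (3).

For the third we use Talagrand's (1996) inequality. Let $z$ be a sum of independent centered vectors of norm at most $b$, with variance at most $v$ in every unit direction. Then
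$$\Pr\big(\big|\|z\|-\mathbb E\|z\|\big|>t\big)\le C\exp\!\big(-ct^2/(v+b\,\mathbb E\|z\|+bt)\big).$$
Thus $\|Zu\|$ concentrates at $\sigma$, and polarization over finitely many $u$ completes (3). The failure probability is $C\exp(-cn^\beta)$.

It remains to restore the leverage bound. Each entry of $Z$ has variance $O(\log n/n)$ and summands $O(\sqrt{\log n/n})$. By Bernstein's inequality, all entries are at most $n^{\beta/4}\sqrt{\log n/n}$, except with probability $\exp(-n^c)$. The rows of $XQ$ have norm $O(\sqrt{h/n})$ by the slice bound, and those of $Y\Lambda$ have norm at most $(\eta/5)\sqrt{m/n}$. So the rows of $Y^+$ have norm at most $\eta\sqrt{m/n}$. Its singular values exceed $\eta$, so its leverage scores are at most $m/n$. □

## 3. Monotonicity of a Barrier Objective

Define
$$\operatorname{vol}(T)=\prod_i\det(U_i^TU_i)^{1/2},\qquad \operatorname{vol}_\perp(T)=\prod_i\det\big(U_i^T(I-\Pi_i)U_i\big)^{1/2},$$
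$$\Phi(T)=\|G-T\|^2-2\sigma^2\log\operatorname{vol}_\perp(T).$$
These quantities do not depend on how the scale of a rank-one term is divided among its factors.

Let $\mathcal B_i$ be the set of tensors with mode-$i$ unfolding $(GQ+\sigma O)Q^T$, where $O\in\mathcal O_i$ and $Q$ is any matrix with $R$ orthonormal columns. We measure stationarity by
$$d(T)=\max_i\operatorname{dist}(T,\mathcal B_i).$$

**Theorem 1.** *Under Assumption 1, for $t\ge1$,*
$$\Phi(T_t)-\Phi(T_{t+1})\ge\tfrac14d(T_t)^2-13\eta^2.\tag{5}$$
*Moreover, with $D=\log(1/\sigma)+\sigma^2\log^+(1/\operatorname{vol}(T_0))$ and an absolute constant $C$,*
$$\sum_{t=1}^kd(T_t)^2\le C(D+\eta^2k).\tag{6}$$

The weight of the barrier is $\sigma^2\approx\|X\|^2/\ell$. Raising the sketching rate therefore lowers the barrier parameter, as in an interior-point method. The next lemma shows that the barrier penalizes diverging terms.

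**Lemma 2.** *If $\|T\|\le2$, then $\operatorname{vol}(T)\le4^R$ and, with $s=s(T)$ and $w=w(T)$,*
$$s^R\Big(\frac{s}{\sqrt R\,w}\Big)^{3R}\le\operatorname{vol}(T)\le\frac{2\cdot4^R}{w}.$$

*Proof.* Pass to the column spaces, so that the factors are square. Let $a_r$ be the columns of $U_1$. For a standard Gaussian vector $x$,
$$\det\Big(\sum_jx_jT_{j::}\Big)=\det U_2\det U_3\prod_r\langle a_r,x\rangle .$$
Take expected logarithms of absolute values. By Jensen's inequality the left side gives at most $R\log\|T\|$, and $\mathbb E\log|x_1|>-\log2$. Hence $\operatorname{vol}(T)\le4^R\omega$, where $\omega=|\det U_1|/\prod_r\|a_r\|\le1$.

Each normalized column of $U_1$ is at distance at least $\omega$ from the span of the others. Contracting $T$ with the unit normal to that span gives $\omega w\le\|T\|$. This proves both upper bounds.

For the lower bound, every term has norm at least $s$, since deleting it lowers the rank of the unfoldings. Also, $T_{(i)}$ is the column-normalized $U_i$ times a matrix of spectral norm at most $\sqrt Rw$. So the normalized factors have singular values at least $s/(\sqrt Rw)$. □

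*Proof of Theorem 1.* Consider a step in mode $i$ after the first sweep. Let $y_1,\dots,y_R>0$ be the singular values of $(I-\Pi_i)Y$, and let $O'$ be its polar factor. Up to a term independent of $Y$, the potential equals
$$\phi(Y)=\|\Pi_iY-GQ\|^2+\sum_r\psi(y_r),\qquad\psi(y)=y^2-\sigma^2-2\sigma^2\log(y/\sigma).$$
We have $\psi(y)\ge(y-\sigma)^2$ for $y>0$, and $\psi(y)\le3(y-\sigma)^2$ for $y\ge0.99\sigma$. Set $e_i=\|Y-GQ-\sigma O'\|$. Then $\phi(Y)\ge e_i^2$. Assumption 1 and Mirsky's singular value inequality give $\phi(Y^+)\le3\eta^2$. A sweep therefore lowers $\Phi$ by at least $\sum_ie_i^2-9\eta^2$.

The step moves $T$ by about $\sigma$, but most of that motion is a symmetry. Let $\mathcal K$ be the group of modewise orthogonal maps that fix the range of each $\Pi_j$ pointwise. It fixes $G$ and preserves every $\mathcal B_j$. Some element of $\mathcal K$, acting in mode $i$ alone, sends $O'$ to $O$. It moves $T$ to within $e_i+\eta$ of $T^+$.

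Hence the step changes each $\operatorname{dist}(\cdot,\mathcal B_j)$ by at most $e_i+\eta$. Just before the step, the distance to $\mathcal B_i$ is at most $e_i$. It follows that $d(T_t)\le e_1+e_2+e_3+2\eta$, and Cauchy–Schwarz gives (5).

The singular value bounds following Assumption 1 give
$$\operatorname{vol}(T_1)\ge(\sigma/3)^{3R}\operatorname{vol}(T_0),\qquad(\sigma/3)^{3R}\le\frac{\operatorname{vol}_\perp(T_t)}{\operatorname{vol}(T_t)}\le1\quad(t\ge1).\tag{7}$$
Since $R\sigma^2\le1/4$, we get $\Phi(T_1)\le CD$, and Lemma 2 gives $\Phi(T_t)\ge-1$. Summing (5) proves (6). □

## 4. Bounded iterates without regularization

A best rank-$R$ approximation need not exist, and in that case every minimizing sequence has diverging terms (de Silva & Lim, 2008). Sketching at a fixed rate prevents divergence. We measure criticality by
$$g(T)=\max_i\|(G-T)_{(i)}T_{(i)}^T\|.$$
This is a scale-free form of the gradient of the signal error $\|G-T\|^2$.

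**Theorem 2.** *For every $R$ there is a $p$ with the following property. Let $\delta=e^{-1/\sigma^2}\min(1,\operatorname{vol}(T_0))$, and suppose Assumption 1 holds with $\eta\le\delta^p$. Then $w(T_t)\le\delta^{-p}$ for all $t\ge1$. For all but $\delta^{-p}+\delta^pk$ of the indices $1\le t\le k$,*
$$w(T_t)\le\sigma^{-p}\quad\text{and}\quad g(T_t)\le3\sigma .$$

The bounds do not depend on $G$ or $n$. After balancing column norms, they give the boundedness that Aggour et al. assume. In the spiked model, with $\delta$ fixed, they hold with high probability for $\exp(n^c)$ sweeps.

A *direction* at $T$ is a triple $\xi=(\xi_1,\xi_2,\xi_3)$ with $\xi_i=P_i\xi_iP_i$, where $P_i$ projects orthogonally onto the column space of $U_i$. Put
$$\xi\cdot T=\sum_iT\times_i\xi_i,\qquad\operatorname{tr}\xi=\sum_i\operatorname{tr}\xi_i,\qquad|\xi|=\sum_i\|\xi_i\|.$$
If each $U_i$ moves with velocity $\xi_iU_i$, then $T$ has velocity $\xi\cdot T$ and $\log\operatorname{vol}$ has velocity $\operatorname{tr}\xi$.

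Call $\xi$ an *exit* if $\operatorname{tr}\xi\ge1/2$ and $\|\xi\cdot T\|\le\sigma^2/12$. An exit increases the volume while barely changing the tensor.

**Lemma 3.** *Let $\|T\|\le2$. Then $g(T)\le2\sigma+5d(T)$ and $s(T)\ge\sigma-d(T)$. If $d(T)\le\sigma/2$, every direction satisfies*
$$|\langle G-T,\xi\cdot T\rangle+\sigma^2\operatorname{tr}\xi|\le34|\xi|\,d(T)/\sigma.\tag{8}$$
*In particular, if $\xi$ is an exit, then $d(T)\ge\min\{\sigma/2,\ \sigma^3/(136|\xi|)\}$.*

*Proof.* Work with mode-$i$ unfoldings. On $\mathcal B_i$ we have $Y=GQ+\sigma O$, so
$$Y^TY\succeq\sigma^2I,\qquad Y^TO=\sigma I,\qquad (G-T)T^T=-\sigma OY^T.$$
The map $T\mapsto(G-T)T^T$ is $5$-Lipschitz on the ball of radius $2$, which contains $\mathcal B_i$. This gives the first two claims.

The same identities show that $\nu(T)=T^T[(G-T)T^T+\sigma^2I]$ vanishes on $\mathcal B_i$. It is $17$-Lipschitz on that ball. Multiplying by $(T^T)^\dagger$ gives
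$$\big\|P_i[(G-T)T^T+\sigma^2I]\big\|\le34d(T)/\sigma .$$
Pair this with $\xi_i$ and sum over $i$ to obtain (8). For an exit, the left side of (8) is at least $\sigma^2/4$. □

**Lemma 4.** *For every $R$ there are $q\ge1$ and $v_0\in(0,1)$ with the following property. If $\|T\|\le2$ and $v=\operatorname{vol}(T)\le v_0$, some direction satisfies $\operatorname{tr}\xi=1$, $\|\xi\cdot T\|\le v^{1/q}$ and $|\xi|\le v^{-q}$.*

*Proof.* We may take the factors square, with balanced column norms. We use standard facts from semialgebraic geometry (Bochnak et al., 1998). Semialgebraic families of nonempty sets admit semialgebraic selections. Near $0^+$, a semialgebraic function of one variable is $C^1$, monotone, and either zero or asymptotic to a multiple of a rational power.

Let $b(v)$ be the supremum of $\min\{\|\xi\cdot T\|:\operatorname{tr}\xi=1\}$ over iterates with $\|T\|\le2$ and volume $v$. Suppose $b(v)\not\to0$ as $v\to0$. Then there is a $C^1$ semialgebraic curve of such iterates, parametrized by $v$, on which this minimum exceeds some $c>0$.

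The direction $\xi_i=vU_i'(v)U_i(v)^{-1}$ has trace $1$ and satisfies $\xi\cdot T=vT'(v)$. Hence $\|T'(v)\|\ge c/v$, and $T(v)$ has infinite length. This is impossible for a bounded curve with monotone coordinates. Thus $b(v)+v\le v^{1/q}$ for some $q$ and all small $v$.

By Lemma 2, the iterates under consideration with a given volume $v$ form a compact set. A direction with $\|\xi\cdot T\|<b(v)+v$ at one iterate works in a neighborhood. So the infimum of the bounds on $|\xi|$ that serve the whole set is finite. It is semialgebraic in $v$, hence less than $v^{-q}$ for small $v$ after increasing $q$. □

*Proof of Theorem 2.* Let $v_1=\min\{v_0,(\sigma^2/12)^q\}$. By Lemmas 3 and 4, an iterate of volume $v\le v_1$ has $d(T)\ge\sigma^3v^q/136$. Set
$$\bar\Phi=\max\{\Phi(T_1),\ 9+2\sigma^2\log(1/v_1)+6R\sigma^2\log(3/\sigma)\},$$
$$v_2=e^{-(\bar\Phi+1)/(2\sigma^2)},\qquad d_0=\sigma^3v_2^q/136.$$
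By (7), both $v_2$ and $d_0$ are at least $\delta^{p'}$, where $p'$ depends only on $R$. Take $p$ large enough that $\eta\le d_0/8$.

Again by (7), $\Phi(T_t)\ge\bar\Phi$ implies $\operatorname{vol}(T_t)\le v_1$, and $\Phi(T_t)\le\bar\Phi+1$ implies $\operatorname{vol}(T_t)\ge v_2$. So $d(T_t)\ge d_0$ whenever $\Phi(T_t)\in[\bar\Phi,\bar\Phi+1]$, and by (5) the next sweep does not increase $\Phi$. No sweep increases it by more than $13\eta^2<1$. Therefore $\Phi(T_t)\le\bar\Phi+1$ for all $t\ge1$, and Lemma 2 bounds $w(T_t)$.

If $d(T_t)<d_0$, then $\operatorname{vol}(T_t)>v_1$. Lemmas 2 and 3 then give $w(T_t)\le\sigma^{-p}$ and $g(T_t)\le3\sigma$. By (6), there are at most $C(D+\eta^2k)/d_0^2$ other indices. For large $p$ this is at most $\delta^{-p}+\delta^pk$. □

## 5. Escape from swamps

Let $L\ge1$. An iterate is in an *$L$-swamp* if two of its terms have a sum of norm at most $L$, while one of the two has norm at least $10L^{3/2}/\sigma$. This is the classical two-factor degeneracy. Nothing is required of the other terms.

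**Theorem 3.** *Under Assumption 1, at most $CL^2\sigma^{-8}(D+\eta^2k)$ of the iterates $T_1,\dots,T_k$ are in an $L$-swamp, where $C$ is absolute. If $R\le3$, there is a $K=K(\sigma)$ such that at most $K(D+\eta^2k)$ of them have $w(T_t)\ge K$.*

Once $\eta\le c\sigma^4/L$, an $L$-swamp is therefore left within $O(L^2\sigma^{-8}D)$ sweeps. This requirement on $\eta$ does not depend on the depth of the swamp. By Lemma 2, $D=O(\log w(T_0))$ for large $w(T_0)$, when $R$, $\sigma$ and a lower bound on $s(T_0)$ are fixed.

For comparison, consider arbitrary steps $YQ^T\mapsto Y^+Q^T$ that satisfy
$$\theta\|T^+-T\|^2\le F(T)-F(T^+)+z,\qquad z\ge0.\tag{9}$$
Since $F(T)-F(T^+)=\|XQ-Y\|^2-\|XQ-Y^+\|^2$, this condition covers three cases.

- Exact steps with any $\lambda\ge0$ satisfy it with $\theta=1$ and $z=0$, by their normal equations.
- The guarantee in Theorem 1 of the supplement of Aggour et al. reads $F(T)-F(T^+)\ge c\|XQ-Y\|^2$. For $c>0$ it implies (9) with $\theta=c/4$ and $z=0$.
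- Every step satisfies it with $\theta=1/2$ and $z=2\|Y^+-XQ\|^2$.

Write $A\circ T$ for modewise multiplication by a triple of matrices $A=(A_1,A_2,A_3)$.

**Theorem 4.** *Suppose $\|N\|_{\rm inj}\le1/R$. Let $T^*$ have norm at most $2$ and unfoldings of rank $R$. Suppose that, for some $a\in(0,1/5]$,*
$$F(A\circ T^*)\ge F(T^*)\quad\text{whenever }\max_i\|A_i-I\|_2\le a.$$
*Put $b=a\,s(T^*)/4$, and assume $\varepsilon=\|T_0-T^*\|\le s(T^*)/4$. Consider $k$ steps from $T_0$ that satisfy (9) with slacks $z_1,\dots,z_k$, where*
$$k\,(42\varepsilon+z_1+\dots+z_k)<\theta b^2.$$
*Then their total length is less than $b$, and no term changes in norm by more than a factor of $2$.*

Let $\mathcal W$ be the set of tensors $a'\otimes b\otimes c+a\otimes b'\otimes c+a\otimes b\otimes c'$. These are limits of cancelling pairs. Consider the sums of an element of $\mathcal W$ and $R-2$ rank-one terms. This set is invariant under every $A$, so any local minimizer $T^*$ of $F$ on it satisfies the hypothesis on $F$.

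Formula (10) below gives starts with terms of size $\Theta(w)$ and $\varepsilon=O(w^{-2})$. From these starts, sufficient decrease forces $\Omega(w^2)$ steps merely to halve a term.

**Lemma 5.** *Suppose two terms of $T$ have a sum $P$ with $\|P\|\le L$, and the larger has norm $x\ge10L$. Then some direction satisfies*
$$\operatorname{tr}\xi\ge1/2,\qquad\|\xi\cdot T\|\le8L^3/x^2,\qquad|\xi|\le3L/s(T).$$

*Proof.* Write $P=x\,a_1\otimes a_2\otimes a_3-y\,a_1'\otimes a_2'\otimes a_3'$, with unit vectors and $\langle a_i,a_i'\rangle\ge0$. The bound on $\|P\|$ forces $0\le x-y\le L$. Choose orthonormal pairs $u^i_0,u^i_1$ and $\tau_i\in(0,1]$ such that $a_i$ and $a_i'$ equal $(u_0^i\pm\tau_iu_1^i)/\sqrt{1+\tau_i^2}$. In these bases
$$P_{jkl}=\chi\,\big(x-(-1)^{j+k+l}y\big)\,\tau_1^j\tau_2^k\tau_3^l,\qquad\chi=\prod_i(1+\tau_i^2)^{-1/2}\ge2^{-3/2}.\tag{10}$$
The entries with $j+k+l=1$ give $\tau_i\le1.5L/x$.

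In each mode, let $\xi_i$ multiply $u_0^i$ by $-1/3$ and $u_1^i$ by $2/3$, and annihilate the other $R-2$ columns of $U_i$. The total trace is $1$, and the total effect is to multiply $P_{jkl}$ by $j+k+l-1$.

Add to $\xi_1$ the map that multiplies $a_1$ by $(x-y)/(2x)$ and $a_1'$ by $-(x-y)/(2y)$, and annihilates the other columns. Its trace is $-(x-y)^2/(2xy)\ge-1/180$. Its effect on $T$ is the part of $P$ with $j+k+l$ even.

Now $\xi\cdot T$ is twice the part of $P$ with $j+k+l\ge2$. By (10), its norm is at most $2\sqrt3L\max_i\tau_i^2\le8L^3/x^2$. Finally, $\sum_i\|T\times_i\xi_i\|\le3L$ and $\|\xi_i\|\le\|T\times_i\xi_i\|/s(T)$. □

*Proof of Theorem 3.* Let $T$ be in an $L$-swamp. If $d(T)\le\sigma/2$, then $s(T)\ge\sigma/2$, and Lemma 5 gives an exit with $|\xi|\le6L/\sigma$. In either case Lemma 3 yields $d(T)\ge\sigma^4/(816L)$. The first claim follows from (6).

The second claim is trivial for $R=1$. For $R=2$ it is the first claim with $L=2$.

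For $R=3$, it suffices to find exits of bounded size for all iterates with $\|T\|\le2$, $s(T)\ge\sigma/2$ and $w(T)$ large. Suppose instead that there are such iterates $T^m$, with $w(T^m)\to\infty$ and no exit of size at most $m$. Pass to the column spaces and take a limit $T^*\in\mathbb R^{3\times3\times3}$.

This limit has unfoldings of rank three and border rank three. Its complex rank exceeds three, because a decomposition with invertible factors is unique and varies continuously with the tensor.

We use the classification of such tensors (Buczyński & Landsberg, 2014). In suitable complex bases indexed by $\{0,1,2\}$, either $T^*=e_{100}+e_{010}+e_{001}+e_{222}$, or $T^*$ is supported on $j+k+l=2$. Take $\xi_i=\operatorname{diag}(-\frac13,\frac23,0)$ in the first case and $\xi_i=\operatorname{diag}(-\frac23,\frac13,\frac43)$ in the second. Then $\xi\cdot T^*=0$ and $\operatorname{tr}\xi\in\{1,3\}$.

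In the original bases, the real part of $\xi$ has the same two properties. It is an exit of $T^m$ for all large $m$, a contradiction. □

*Proof of Theorem 4.* By (1), $F$ is $14$-Lipschitz on tensors of norm at most $4$ whose unfoldings have rank at most $R$. By convexity of $F$, an initial segment of a step also satisfies (9). Stop the polygonal path of the iterates if its length reaches $b$.

On the stopped path, $s(T)\ge s(T^*)/2$. A step multiplies one factor on the left by $I+(Y^+-Y)Y^\dagger$. This matrix is within $2\|T^+-T\|/s(T^*)$ of the identity in spectral norm. Every point of the path is therefore $T=A\circ T_0$ with
$$\|A_i-I\|_2\le e^{a/2}-1\le a.$$
This controls the norms of the terms. It also gives $\|T-A\circ T^*\|\le2\varepsilon$, and so
$$F(T_0)-F(T)\le[F(T_0)-F(T^*)]+[F(A\circ T^*)-F(T)]\le42\varepsilon .$$
Sum (9) and apply Cauchy–Schwarz. The squared length of the stopped path is at most $k(42\varepsilon+\sum_jz_j)/\theta<b^2$, so the path was never stopped. □

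## 6. An adaptive sketching rate beats every fixed rate

Aggour et al. compare their adaptive rule with the best fixed sketching rate in hindsight. In number of sweeps, that benchmark can be exponentially worse than a simple schedule.

Let $R=2$, let $n$ be even, and let $e_0,e_1$ be orthonormal vectors with entries $\pm n^{-1/2}$. Write $e_{jkl}=e_j\otimes e_k\otimes e_l$ and
$$W=\tfrac12(e_{100}+e_{010}+e_{001}),\qquad G=W+\gamma e_{111}.$$
The tensor $W$ has rank three. The signal $G$ has rank two, with nearly collinear factors $e_0\pm\sqrt{2\gamma}\,e_1$.

**Theorem 5.** *There are absolute constants $\gamma,\sigma,w_0>0$ such that the following holds in the spiked model, with probability $1-o(1)$ over $N$. The objective has a minimizer $T^\circ$ among tensors of rank at most two. For every $w\in[w_0,e^n]$ there is a start with $w(T_0)=\Theta(w)$, from which reaching $F\le F(T^\circ)+w^{-8}$ takes:*

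*(a) $O(\log w)$ sweeps, with probability $1-o(1)$, for unregularized ALS that uses either sketch of Lemma 1 for $\lceil C\log w\rceil$ sweeps and exact solves afterwards;*

*(b) $\Omega(\theta w^2)$ sweeps for every method whose steps satisfy (9) with $z=0$;*

*(c) $\Omega(w^2)$ sweeps, with probability at least $0.9$, for unregularized Gaussian sketching of any fixed size $\ell\ge4$.*

The proof shows that the gap between (a) and (b) already appears at constant accuracy.

*Proof.* Recall that $\|N\|_{\rm inj}=o(1)$. The group $\mathcal K$ moves any bounded number of tensors of bounded rank into a fixed subspace of bounded dimension. This makes the compactness arguments below uniform in $n$.

*The landscape.* Identify $\operatorname{span}(e_0,e_1)^{\otimes3}$ with $\mathbb R^{2\times2\times2}$, and let $\operatorname{Det}$ be Cayley's hyperdeterminant. It equals $\operatorname{vol}^2$ on iterates and vanishes on $\mathcal W$. Tensors with $\operatorname{Det}\ne0$ have open orbits under invertible modewise maps, and those with $\operatorname{Det}>0$ have rank two (de Silva & Lim, 2008).

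Direct calculation gives $\nabla\operatorname{Det}(W)=\frac12e_{111}$ and $\dim\{\xi\cdot W\}=7$. So near $W$, the set $\{\operatorname{Det}=0\}$ is a smooth hypersurface with tangent spaces $\{\xi\cdot T\}$.

The equation $g(T)=0$ forces $T\in\mathbb R^{2\times2\times2}$ and $G-T\perp\{\xi\cdot T\}$. Fix $\gamma$ small and let $\mathcal U=\{T:\|T-G\|\le2\gamma\}$. By the tubular neighborhood theorem, the only zeros of $g$ in $\mathcal U$ are $G$ and $W$.

The same theorem gives $\operatorname{dist}(G,\mathcal W)=\gamma$, since projection onto $\mathbb R^{2\times2\times2}$ maps $\mathcal W$ into itself. On $\mathcal U$ we also have $\|T\|\le1$ and $s(T)\ge1/4$.

By (1), any $T$ with unfoldings of rank at most two and $F(T)\le F(G)+w^{-8}$ satisfies
$$\|T-G\|\le o(1)+w^{-4}.\tag{11}$$
Such tensors near $G$ have rank two. Applying the same bound to the set $F\le F(G)$ shows that $T^\circ$ exists and $\|T^\circ-G\|=o(1)$.

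*The start.* Let $T^*$ minimize $F$ on the closed invariant set $\mathcal W$. Comparison with $W$, using (1), gives $\|T^*-G\|=\gamma+o(1)$. In suitable orthonormal pairs, the only possibly nonzero entries of $T^*$ are $p_0,p_1,p_2,p_3$, at positions $000,100,010,001$. We may take $p_1,p_2,p_3\ge s(T^*)\ge1/4$.

Define $T_0$ by (10), with
$$\tau_i=p_i/w,\qquad\chi(x+y)=w,\qquad\chi(x-y)=p_0.$$
Then $w(T_0)=\Theta(w)$, $\|T_0-T^*\|=O(w^{-2})$ and $D=O(\log w)$.

Stationarity of $T^*$ gives $T^*_{(i)}=X_{(i)}Q^*Q^{*T}$, where $Q^*$ is an orthonormal basis of the row space of $T^*_{(i)}$. By the slice bound in the proof of Lemma 1, its column spaces have leverage scores $O(h/n)$. These are also the column spaces of $T_0$, so Lemma 1 applies.

*Part (b).* Apply Theorem 4 with $a=\gamma$, so that $\gamma/16\le b\le\gamma/4$. By (11), reaching the target requires a path longer than $b$.

*Part (c).* Let $\varsigma^2=\|X\|^2/\ell$ and $\zeta=\|Y^+-XQ\|^2$. By (4), in distribution
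$$Y^+-XQ=\ell^{-1/2}E\Gamma\Omega^{-1/2}.$$
In particular the factors keep full rank almost surely. Conditionally on the past, $\mathbb E\zeta=2\|E\|^2/(\ell-3)\le8\varsigma^2$.

Suppose $\varsigma<w^{-2}$. By Markov's inequality, with probability at least $0.9$ the slacks $z=2\zeta$ of the first $cw^2$ steps sum to at most $160cw^{-2}$. For small $c$, Theorem 4 applies as in (b).

Suppose $\varsigma\ge w^{-2}$. Let $\Gamma_1$ be the first column of $\Gamma$. We have
$$F(T^+)\ge F(T^\circ)+\zeta,\qquad\zeta\ge\frac{\|E\Gamma_1\|^2}{\ell\operatorname{tr}\Omega},\qquad\|E\|^2\ge\|X\|^2/2 .$$
The Laplace transform of $\|E\Gamma_1\|^2/\|E\|^2$ at $t$ is at most $(1+2t)^{-1/2}$. Hence $\Pr(\|E\Gamma_1\|^2\le u\|E\|^2)\le\sqrt{eu}$. Since $\mathbb E\operatorname{tr}\Omega=2$, each step reaches the target with conditional probability at most $4w^{-4}/\varsigma\le4w^{-2}$. A union bound completes (c).

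*Part (a), sketched phase.* Fix a small $\delta<\gamma/4$, to be determined by the exact phase. Put $f(T)=\|G-T\|^2$, and let $r=\|GQ-Y\|$ for a given step.

Under Assumption 1, the step lowers $f$ by at least $r^2-4\sigma^2$ and moves $T$ by at most $r+2\sigma$. Just before it, the component of $g$ in the updated mode is at most $2r$. Each component is $5$-Lipschitz, so
$$f(T_{t+1})\le f(T_t)-g(T_t)^2/100+28\sigma^2 .$$
On iterates with $\|T-G\|$ in $[1.5\gamma,2\gamma]$ or in $[\delta,2\delta]$, the function $g$ is bounded away from zero. So for small $\sigma$ the iterates stay in $\mathcal U$. Once within $\delta$ of $G$, they stay within $2\delta$.

We claim that for small $\sigma$, every iterate with $\delta\le\|T-G\|\le2\gamma$ has $d(T)\ge\sigma^4$. Otherwise take counterexamples with $\sigma\to0$. By Lemma 3, $g(T)\to0$. Hence $T\to W$, and $w(T)\to\infty$ because $W$ has rank three.

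Lemma 5 gives directions with $\operatorname{tr}\xi\ge1/2$, $|\xi|\le12$ and $\|\xi\cdot T\|\le8/w(T)^2$. In (10), the bound $s(T)\ge1/4$ forces $\tau_i\ge c/w(T)$. Therefore
$$\operatorname{vol}(T)=xy\prod_i\frac{2\tau_i}{1+\tau_i^2}\ge\frac{c'}{w(T)}.$$
Computing $\operatorname{Det}$ in the column spaces of $T$, we obtain
$$\langle\nabla\operatorname{Det}(T),\xi\cdot T\rangle=2\operatorname{tr}\xi\,\operatorname{vol}(T)^2\ge c''\|\xi\cdot T\|.$$

Now $\nabla\operatorname{Det}(T)\to\frac12e_{111}$ and $G-T\to\gamma e_{111}$. So eventually $\langle G-T,\xi\cdot T\rangle\ge0$: the signal and the barrier push the same way. Then (8) gives $d(T)\ge\sigma^3/816$, a contradiction. This proves the claim.

Fix such a $\sigma$, and take $\eta=c\sigma^4$ with $c$ small. By (6) and the claim, an iterate comes within $\delta$ of $G$ after $O(D)=O(\log w)$ sweeps. Since $\log w\le n$, Lemma 1 covers all these sweeps with probability $1-o(1)$.

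*Part (a), exact phase.* Local linear convergence of ALS is due to Uschmajew (2012). We check that its constants are uniform here.

Let $\mathcal P_i(T)$ be the orthogonal projector that multiplies the mode-$i$ unfolding on the right by $QQ^T$. An exact step satisfies
$$T^+-T^\circ=(I-\mathcal P_i(T))(T-T^\circ)+\big(\mathcal P_i(T)-\mathcal P_i(T^\circ)\big)(X-T^\circ).$$
Since $s(T)\ge1/4$, these projectors are Lipschitz in $T$. The range of their difference consists of tensors of rank at most four. By (1), the last term has norm $o(1)\|T-T^\circ\|$.

For $\|T-T^\circ\|\le3\delta$, a sweep therefore multiplies $T-T^\circ$ by $\prod_i(I-\mathcal P_i(G))$, up to an error of norm $(O(\delta)+o(1))\|T-T^\circ\|$.

The secant $T-T^\circ$ lies within relative distance $O(\delta)$ of the tangent space at $G$ to the rank-two tensors. That space is the sum of the ranges of the $\mathcal P_i(G)$. On it the product has norm less than one, because a vector whose norm is preserved is orthogonal to all three ranges.

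For small $\delta$ and large $n$, each sweep thus contracts $\|T-T^\circ\|$ by a constant factor. Another $O(\log w)$ sweeps reach the target. □
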